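# Picard-Boost: Outcome Indistinguishability against Lipschitz Auditors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large a predictor must be to pass audits that query it and depend smoothly on the answers. A predictor is outcome indistinguishable if no auditor in a given class has correlation above $\epsilon$ with its residual. When auditors see only the prediction on the audited example, the predictor need only be $\mathrm{poly}(1/\epsilon)$ times larger than they are. When they may query $q$ arbitrary points, the best known overhead is $(q+1)^{O(1/\epsilon^2)}$. Existing hardness results use many queries and place no limit on the auditor's sensitivity. We consider $L$-Lipschitz auditors and propose Picard-Boost, which evaluates a boosted predictor by a multilevel Picard recursion and has overhead $(q+1)^{O(L/\epsilon)}$. Under the non-uniform Exponential Time Hypothesis, we prove that this exponent is optimal for every $q\ge2$ and every $1\le L\le1/\epsilon$. We also prove that $1$-Lipschitz auditors with a *single* query already force overhead $2^{\Theta(1/\epsilon)}$.

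## 1 Introduction

A standard way to check a probabilistic predictor is to let a second model, the auditor, look for structure in its residual. Outcome indistinguishability (OI) (Dwork et al., 2021) requires that every auditor in a given class fail to find any. Predictors with this property exist however complex the true outcome probabilities are. Their size depends on what the auditors may see.

An auditor with *sample access* sees an example $x$ and the prediction $p(x)$. This setting corresponds to multicalibration (Hébert-Johnson et al., 2018), and size-$s$ auditors can be fooled by predictors of size $O(s/\epsilon^2)$. An auditor with *oracle access* may query the predictor at $q$ points of its choice, for instance to compare a patient with similar patients. Here Dwork et al. (2021) construct predictors of size $s\cdot q^{O(1/\epsilon^2)}$. They also prove conditional lower bounds that exclude a fixed polynomial.

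These results leave two questions unanswered. First, an auditor is often a regression model, such as a network with bounded weights, and is then a Lipschitz function of the answers it receives. What does OI cost against such auditors? Second, the known hard auditors make polynomially many queries. How many queries does it take for the cost to become exponential?

In this paper, we answer both questions. Our contributions are the following.

1. We propose Picard-Boost, which produces an OI predictor of size $\mathrm{poly}(s)\,(q+1)^{O(L/\epsilon)}$ against $L$-Lipschitz auditors. Their queries may be adaptive and may lie outside the data distribution.
2. Under the non-uniform Exponential Time Hypothesis (ETH), we prove a matching lower bound for all $q\ge2$ and $1\le L\le1/\epsilon$.
3. Under the same hypothesis, we show that one query suffices for exponential cost. For $1$-Lipschitz auditors with one query, the overhead is $2^{\Theta(1/\epsilon)}$.

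Section 3 defines the problem, Section 4 describes the method, and Section 5 states the bounds. The proofs are in Appendices A and B.

## 2 Related Work

**Multicalibration.** Adding successful auditors to a predictor one at a time goes back to Trevisan et al. (2009) and Hébert-Johnson et al. (2018), and our first component is this procedure. Lipschitz tests appear in smooth calibration and multicalibration (Kakade and Foster, 2008; Gopalan et al., 2022). Haimovich et al. (2026) and Globus-Harris and Livni Navon (2026) analyze boosting with the previous prediction as a feature. Gollakota et al. (2025) relate auditing to loss prediction. In these works the tests consult the predictor only at the audited example.

**Oracle and code access.** The closest work is Dwork et al. (2021). Their lower bound stores a chain of functions in disjoint regions of the domain, and each auditor reads one function from the predictor in order to check the next. It builds on self-reductions (Trevisan and Vadhan, 2007; Goldreich and Rothblum, 2018). We keep this chain idea and the use of clique counting. Our new ingredients are tests that correct errors with one query each, and a layout that stores the chain in the finite differences of the predictor. Chen et al. (2018) prove an $\Omega(1/\epsilon^2)$ black-box lower bound for auditors without queries. Dwork and Tankala (2025) study auditors larger than the predictor.

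**Multilevel Picard approximation.** Our second component adapts a numerical method for semilinear PDEs (E et al., 2021; Hutzenthaler et al., 2020), whose higher moments were analyzed by Hutzenthaler et al. (2021). We apply it to the boosting trajectory and prove the required estimate directly.

## 3 Problem Definition

An example $x\in\{0,1\}^d$ is drawn from a distribution $\mu$. Its binary outcome has mean $p^*(x)\in[0,1]$, where $p^*$ is arbitrary. Fix $\epsilon\in(0,1)$ and $L\ge1$, and set the precision to $b=\lceil51L/\epsilon\rceil$ bits. A *predictor* maps $\{0,1\}^d$ to multiples of $2^{-b}$ in $[0,1]$. Its size is its Boolean circuit size.

**Definition 3.1.** An *$(s,q,L)$-auditor* is a randomized Boolean circuit $a$ of size at most $s$ that makes at most $q$ oracle queries to a predictor $p$. On input $x$ with coins $\omega$, it outputs a dyadic number $a^p(x;\omega)\in[-1,1]$. For all predictors $p,p'$ and all $x,\omega$, it satisfies
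$$|a^p(x;\omega)-a^{p'}(x;\omega)|\le L\|p-p'\|_\infty .$$
We assume $q\ge 1$ and $s\ge\max\{d,b,q\}$.

A predictor $p$ is *$(\mathcal A,\epsilon)$-OI* if every $a\in\mathcal A$ satisfies
$$\big|\mathbb E_{x,\omega}\big[a^p(x;\omega)\,(p^*(x)-p(x))\big]\big|\le\epsilon. \tag{3.1}$$
The left side is the *advantage* of $a$. This is oracle-access OI written as a correlation. Indeed, the distinguisher that accepts an outcome $o$ with probability $(1+(2o-1)a^p(x))/2$ separates true from predicted outcomes with exactly this advantage.

The goal is to find the worst-case size of the smallest OI predictor. The *overhead* is this size up to a fixed polynomial in $s$.

**Notation.** We write $\mathrm{clip}$ for projection onto $[0,1]$ and $\mathrm{clip}_\pm$ for projection onto $[-1,1]$. We write $[f]$ for $\mathrm{clip}(f)$ rounded down to a multiple of $2^{-b}$, so that $|[f]-[f']|\le|f-f'|+2^{-b}$. For random variables, $\langle Z,Z'\rangle=\mathbb E[ZZ']$ and $\|Z\|_\rho=(\mathbb E|Z|^\rho)^{1/\rho}$.

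## 4 Proposed Method: Picard-Boost

Picard-Boost has three components. A *booster* finds a predictor that passes the audits but is expensive to compute. An *evaluator* approximates this predictor by a shallow randomized recursion. A *compiler* turns the recursion into a circuit.

**1) Booster.** Let $\eta=\epsilon/4$ and $f_0=1/2$. Suppose some auditor has advantage above $\epsilon/2$ on $[f_t]$. Fixing its coins, and negating it if necessary, gives a deterministic auditor $a_t$ such that $g_t=a_t^{[f_t]}$ satisfies
$$\langle g_t,\;p^*-[f_t]\rangle\ge3\epsilon/8. \tag{4.1}$$
We then set $f_{t+1}=f_t+\eta g_t$. If there is no such auditor, we stop and call the last index $T$. Thus
$$f_t=\tfrac12+\eta\sum_{\tau<t}a_\tau^{[f_\tau]}. \tag{4.2}$$
Evaluating $f_T$ directly takes a recursion of depth $T=O(1/\epsilon^2)$ with $q+1$ branches at each level.

**2) Evaluator.** We regard (4.2) as a fixed-point equation for the whole trajectory and solve it by Picard iteration. We sample the differences between consecutive iterates, using fewer samples for the more expensive ones. Define
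$$u_t=(1+32L\eta)^t,\qquad U_t=\sum_{\tau<t}u_\tau,\qquad \rho=1+\lceil\log_2(q+1)\rceil,\qquad M=16\rho .$$

> **Algorithm 1: the evaluator.** Every call uses fresh randomness.
>
> $\mathrm{Est}(n,t,x)$:
> 1. If $n=0$ or $t=0$, return $1/2$.
> 2. For $l=0,\dots,n-1$ and $j=1,\dots,M^{n-l}$, draw $\tau\in\{0,\dots,t-1\}$ with probability $u_\tau/U_t$ and set
> $$Z_{l,j}=\frac{\eta U_t}{u_\tau}\big(\mathrm{Aud}(l,\tau,x)-\mathrm{Aud}(l-1,\tau,x)\big).$$
> 3. Return $\frac12+\sum_lM^{-(n-l)}\sum_jZ_{l,j}$, computed to within $2^{-b-2}$.
>
> $\mathrm{Aud}(l,\tau,x)$:
> 1. If $l=-1$, return $0$.
> 2. Run $a_\tau$ on $x$ and return its output. Answer each new query $x'$ with $[\mathrm{Est}(l,\tau,x')]$, and each repeated query with its earlier answer.

**3) Compiler.** We take the median of $O(d)$ independent copies of $\mathrm{Est}(b,T,x)$, apply $[\cdot]$, and fix the randomness.

**Remark 4.1 (Recursion depth).** The booster takes $O(1/\epsilon^2)$ steps, but their total length $\eta T$ is at most $1/\epsilon$. The number of Picard iterations is governed by this length times $L$.

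**Remark 4.2 (Sample complexity).** Only the booster uses data. It suffices to estimate the correlations of all $2^{O(s\log s)}$ fixed-coin auditors to within $\epsilon/16$, and to continue while some estimate exceeds $7\epsilon/16$ in absolute value. With fresh examples in each round, Hoeffding's inequality shows that $O((s\log s+\log(1/\epsilon))/\epsilon^4)$ examples give success probability $0.99$.

## 5 Size Analysis

The upper bound is unconditional.

**Theorem 1.** *For all $\mu$ and $p^*$ and every class $\mathcal A$ of $(s,q,L)$-auditors, Picard-Boost yields an $(\mathcal A,\epsilon)$-OI predictor of size*
$$\mathrm{poly}(s)\cdot(q+1)^{O(L/\epsilon)}.$$

For the lower bound we use ETH for circuits, in the following form. By the sparsification lemma, it follows from the same statement for 3-SAT on $m$ variables (Impagliazzo et al., 2001).

**Assumption 5.1 (Non-uniform ETH).** There is $\kappa>0$ such that, for all large $m$, every circuit deciding 3-colorability of $m$-vertex graphs has size at least $2^{\kappa m}$.

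**Theorem 2.** *Under Assumption 5.1, for every $C\ge1$ there are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose that either*

- *$q\ge2$ and $1\le L\le1/\epsilon$, or*
- *$q=L=1$.*

*Then there are $d,s,\mu,p^*$ and a class $\mathcal A$ of $(s,q,L)$-auditors such that every $(\mathcal A,\epsilon)$-OI predictor has size at least*
$$s^C\cdot(q+1)^{cL/\epsilon}.$$

The factor $s^C$ shows that a larger polynomial in Theorem 1 cannot improve the order of the exponent. In Theorem 2 the size $s$ itself grows exponentially with $L/\epsilon$. The same construction also gives hard auditors of polynomial size.

**Corollary 5.1.** *Under Assumption 5.1, the following hold for small $\epsilon$.*

1. *One-query $1$-Lipschitz auditors of size $\mathrm{poly}(1/\epsilon)$ can force predictor size $2^{\Omega(\epsilon^{-1/13})}$.*
2. *If $1\le L\le1/\epsilon$ and $q\ge(L/\epsilon)^8$, then $(\mathrm{poly}(q),q,L)$-auditors can force predictor size $q^{\Omega(L/\epsilon)}$.*

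**Comparison with existing works.** The table compares overheads with those of Dwork et al. (2021). All lower bounds in it are conditional.

| Auditors | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| $q=1$, $L=1$ | $2^{O(1/\epsilon^2)}$ | none superpolynomial | $2^{\Theta(1/\epsilon)}$ |
| $q\ge2$, $1\le L\le1/\epsilon$ | $q^{O(1/\epsilon^2)}$ | $q^{\Omega(1/\epsilon)}$, for $q$ polynomial in $d$ and no bound on $L$ | $q^{\Theta(L/\epsilon)}$ |

**Remark 5.1.** For $L>1/\epsilon$ the earlier upper bound applies, and Theorem 2 at $L=1/\epsilon$ matches it. The overhead is therefore $q^{\Theta(\min\{L/\epsilon,\,1/\epsilon^2\})}$ for all $q\ge2$ and $L\ge1$.

**Remark 5.2.** Some assumption is needed in Theorem 2. The recursion (4.2) has a description of length $\mathrm{poly}(s,1/\epsilon)$ and runs in polynomial space. Hence $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ would give OI predictors of polynomial size.

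Theorem 1 rests on the following error estimate.

**Lemma 5.1.** *For all $0\le n\le b$, $t\le T$ and $x$,*
$$\|\mathrm{Est}(n,t,x)-f_t(x)\|_\rho\le2^{-n}u_t .$$

Theorem 2 rests on the following unconditional reduction.

**Lemma 5.2.** *There are absolute constants $c_1\in(0,1/3)$ and $C_1$ for which the following holds. Let $1\le L\le1/\epsilon$. Let $J\ge2$ and $\theta\ge1$ be integers, and let $k$ be a positive multiple of $J$. Put*
$$h=3^\theta,\qquad m=\theta k,\qquad H=3^{m/J}Jhkb .$$
*In each case below there are $\mu$, $p^*$ and a class $\mathcal A$ of auditors of size $H^{C_1}$, such that any $(\mathcal A,\epsilon)$-OI predictor of size $S$ yields a circuit of size at most $SH^{C_1}$ for 3-colorability on $m$ vertices.*

- *(i) If $k\le c_1L/\epsilon$, the auditors are $L$-Lipschitz and make at most $64h^2J^4$ queries.*
- *(ii) If $k\le c_1(hJ^2)^{-31}L/\epsilon$, they are $L$-Lipschitz and make at most two queries.*
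- *(iii) If $k\le c_1(hJ^2)^{-6}/\epsilon$, they are $1$-Lipschitz and make at most one query.*

## 6 Conclusion

We have shown that, under non-uniform ETH, the overhead of OI against $L$-Lipschitz auditors is $q^{\Theta(L/\epsilon)}$ for all $q\ge2$ and $1\le L\le1/\epsilon$. Picard-Boost attains this bound. Moreover, the polynomial cost of multicalibration is lost as soon as an auditor may choose where to make its one query. We have not determined the exact exponent for one query with large $L$, or for constantly many queries when $s$ is restricted to $\mathrm{poly}(1/\epsilon)$.

## A Proof of Theorem 1

*Proof.* We first check accuracy. Lemma A.1 below gives $\eta T\le1/\epsilon$, so $u_T\le e^{32L/\epsilon}\le2^{47L/\epsilon}$. By Lemma 5.1,
$$\|\mathrm{Est}(b,T,x)-f_T(x)\|_2\le2^{-4L/\epsilon}\le\frac{\epsilon}{16L}.$$
One copy is therefore within $\epsilon/(8L)$ of $f_T(x)$ with probability at least $3/4$. The median of $O(d)$ copies fails with probability less than $2^{-d}$, so some choice of randomness works for every $x$ (Adleman, 1978).

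The compiled predictor $p$ then satisfies $\|p-[f_T]\|_\infty\le\epsilon/(8L)+2^{-b}\le\epsilon/(4L)$. Replacing $[f_T]$ by $p$ changes any advantage by at most $(L+1)\epsilon/(4L)\le\epsilon/2$. Since $[f_T]$ is $(\mathcal A,\epsilon/2)$-OI, the predictor $p$ is $(\mathcal A,\epsilon)$-OI.

Next, $\mathrm{Est}(n,\cdot,\cdot)$ runs at most $(8qM)^n$ auditors. This is clear for $n=0$, and the induction step is
$$\sum_{l<n}M^{n-l}\cdot2\big(1+q(8qM)^l\big)\le4qM^n\sum_{l<n}(8q)^l\le(8qM)^n .$$

Attach the random choices to the nodes of the full recursion tree. They do not depend on $x$, so fixing them fixes every index $\tau$ and every coefficient. The coefficients are at most $2^b$, and each sum has $O(M^b)$ terms, so arithmetic with $O(b\log M)$ bits suffices. Each auditor run thus costs $\mathrm{poly}(s)$ gates, including the check for repeated queries. Finally, $(8qM)^b=(q+1)^{O(L/\epsilon)}$. ∎

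**Proof of Lemma 5.1.** Summing the geometric series gives
$$\eta U_t\le u_t/(32L). \tag{A.1}$$
We use induction on $n$. The case $t=0$ is exact. For $n=0$, we have $|f_t-1/2|\le\eta t\le\eta U_t\le u_t$.

Let $n,t\ge1$ and $0\le l<n$, and consider one run of $\mathrm{Aud}(l,\tau,x)$. Its output equals $a_\tau^{p'}(x)$, where $p'$ agrees with the given answers at the queried points and with $[f_\tau]$ elsewhere. Each new query is answered with fresh randomness. Conditionally on the past, the error of its estimate therefore has $\rho$-th moment at most $(2^{-l}u_\tau)^\rho$.

The largest of these errors has $\rho$-norm at most $q^{1/\rho}2^{-l}u_\tau\le2\cdot2^{-l}u_\tau$. Rounding adds at most $2^{-b}\le2^{-l}u_\tau$. The Lipschitz property gives
$$\|\mathrm{Aud}(l,\tau,x)-g_\tau(x)\|_\rho\le3L\,2^{-l}u_\tau. \tag{A.2}$$

*Bias.* The expectations telescope:
$$\sum_{l<n}\mathbb EZ_{l,1}=\eta\sum_{\tau<t}\mathbb E\,\mathrm{Aud}(n-1,\tau,x).$$
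By (A.1) and (A.2), this differs from $f_t(x)-1/2$ by at most $\frac6{32}2^{-n}u_t$.

*Fluctuation.* For $l\ge1$, conditioning on $\tau$ and applying (A.2) twice gives $\|Z_{l,j}\|_\rho\le\frac9{32}2^{-l}u_t$. The same bound holds for $l=0$, because $|Z_{0,j}|\le\eta U_t$.

For $\rho\ge2$, independent centered variables satisfy $\|\sum_jX_j\|_\rho^2\le(\rho-1)\sum_j\|X_j\|_\rho^2$ (Rio, 2009). The average at level $l$ therefore deviates from its mean, in $\rho$-norm, by at most
$$2\sqrt{\rho/M^{n-l}}\;\|Z_{l,1}\|_\rho\le2\cdot4^{-(n-l)}\cdot\tfrac9{32}2^{-l}u_t .$$
These bounds sum to at most $\frac{18}{32}2^{-n}u_t$.

The arithmetic error is at most $2^{-b-2}\le\frac8{32}2^{-n}u_t$. The three contributions add up to $2^{-n}u_t$. ∎

**Lemma A.1.** *The booster stops with $T\le4/\epsilon^2$.*

*Proof.* Let $\Psi(v)=\int_0^v\mathrm{clip}$ and $\Phi(f)=\mathbb E[\Psi(f)-p^*f]$. By (4.1),
$$\langle g_t,\;p^*-\mathrm{clip}f_t\rangle\ge3\epsilon/8-2^{-b}\ge\eta .$$
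Since $\Psi'$ is $1$-Lipschitz and $|g_t|\le1$, we get $\Phi(f_{t+1})\le\Phi(f_t)-\eta^2/2$. The minimum of $\Phi$ is attained at $p^*$, and $\Phi(f_0)-\Phi(p^*)=\frac12\mathbb E(p^*-\frac12)^2\le\frac18$. Hence $T\le1/(4\eta^2)$. ∎

## B Proof of Theorem 2

*Proof.* Choose a constant $J\ge2$ with $3^{2C_1(C+1)/J}\le2^{\kappa/4}$. We apply Lemma 5.2 as follows.

- If $q\ge2^{12}J^8$, let $h$ be the largest power of $3$ with $h\le q^{1/4}$. Then $64h^2J^4\le q$, and we use case (i).
- If $2\le q<2^{12}J^8$, take $h=3$ and use case (ii).
- If $q=1$, take $h=3$ and use case (iii).

Let $k$ be the largest multiple of $J$ that the case allows. For small $\epsilon$, we have $k=\Theta(L/\epsilon)$ and $m=\Omega((L/\epsilon)\log(q+1))$, with constants depending only on $C$ and $\kappa$.

Since $h\le3^{m/J}$ and $Jkb=O(m^2)$, we have $H^{C_1(C+1)}\le2^{\kappa m/2}$ for small $\epsilon$. With $s=H^{C_1}$, Assumption 5.1 gives
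$$S\ge2^{\kappa m}H^{-C_1}\ge s^C\,2^{\kappa m/2}\ge s^C(q+1)^{cL/\epsilon}. \qquad∎$$

**Proof of Corollary 5.1.** Take $J=k$, so that $H=h^2k^2b$. For part 1, use case (iii) with $h=3$ and $k=\Theta(\epsilon^{-1/13})$. Then $H=\mathrm{poly}(1/\epsilon)$.

For part 2, use case (i) with $k=\lfloor c_1L/\epsilon\rfloor$, and let $h$ be the largest power of $3$ with $h\le q^{1/4}$. Then $64k^4\le(L/\epsilon)^4\le\sqrt q$, so there are at most $q$ queries, and $H=\mathrm{poly}(q)$. In both parts the claim follows from $S\ge2^{\kappa\theta k}H^{-C_1}$. ∎

It remains to prove Lemma 5.2. We define a chain of functions and two ways of storing it in $p^*$.

**The chain.** Let $D=h\binom J2$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge8D$, so that $|\mathbb F|<8hJ^2$. Write $\chi(\alpha)=(-1)^{\mathrm{Tr}\,\alpha}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

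Cut each $\mathbf u\in\mathbb Z_h^k$ into $J$ segments $\mathbf u^1,\dots,\mathbf u^J$ of equal length. Introduce a variable $z_{jj'}[\cdot,\cdot]$ for each $j<j'$ and each pair of segment values. There are $N=\binom J23^{2m/J}$ variables. For $0\le i\le k$, define
$$P_i(z)=\sum_{\mathbf u\in\mathbb Z_h^i\times\{0\}^{k-i}}\ \prod_{j<j'}z_{jj'}[\mathbf u^j,\mathbf u^{j'}],\qquad F_i(z,\alpha)=\chi(\alpha P_i(z)).$$
Thus $F_i$ maps $Y=\mathbb F^N\times\mathbb F$ to $\{\pm1\}$, and $F_0$ has circuits of size $\mathrm{poly}(H)$.

Adding $v\in\mathbb Z_h$ to the $i$-th digit of $\mathbf u$ induces a permutation $\pi_{i,v}$ of the variables, and $P_i(z)=\sum_vP_{i-1}(\pi_{i,v}z)$. We randomize this identity along a curve, as in Beaver and Feigenbaum (1990). Fix distinct points $t_v\in\mathbb F$ with Lagrange polynomials $\ell_v$, and a set $\mathcal T$ of $|\mathbb F|/2$ other points. For $y=(z,\alpha)$ and $\tilde z\in\mathbb F^N$, put
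$$\Gamma(t)=\sum_v\ell_v(t)\,\pi_{i,v}z+\tilde z\prod_v(t-t_v),\qquad Q^*=P_{i-1}\circ\Gamma .$$
Then $\deg Q^*\le D$, and
$$F_i(y)=\chi\Big(\alpha\sum_vQ^*(t_v)\Big). \tag{B.1}$$
For fixed $y$ and $t\in\mathcal T$, the map $\tilde z\mapsto\Gamma(t)$ is a bijection.

We also need a product form of (B.1). Choose $D+1$ points of $\mathcal T$ and coefficients $\gamma_t$ such that $\sum_vQ(t_v)=\sum_t\gamma_tQ(t)$ whenever $\deg Q\le D$. Given $\tilde y=(\tilde z,\tilde\alpha)$, list the points $(\Gamma(t),\tilde\alpha)$ and $(\Gamma(t),\tilde\alpha+\alpha\gamma_t)$ as $A_{i,1},\dots,A_{i,w}$. Here $w=2(D+1)\le hJ^2$. Then
$$F_i(y)=\prod_{l=1}^wF_{i-1}\big(A_{i,l}(y,\tilde y)\big). \tag{B.2}$$
For fixed $y$, each map $\tilde y\mapsto A_{i,l}(y,\tilde y)$ is an efficiently invertible bijection of $Y$.

A *solver* is a randomized circuit $R$ with values in $[-1,1]$ such that $F_k(y)\,\mathbb ER(y)\ge1/2$ for every $y\in Y$.

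**The layouts.** A *block* consists of a uniform data string and an independent uniform vector of signs. For $i=1,\dots,k$, let $V_i$ be a $[-1,1]$-valued function of block $i$ that is negated when all signs of the block are flipped. Each layout defines $p^*$, a distribution $\mu_i$, and a *reading* $G_i\in[-1,1]$ of the predictor $p$.

- *Disjoint layout.* An example is a uniform index $i$ together with one block, and $p^*=(1+V_i)/2$. The distribution $\mu_i$ is $\mu$ conditioned on the index $i$. The reading $G_i=2p-1$ takes one query.
- *Superposed layout.* An example consists of $k$ independent blocks, $\mu_i=\mu$, and $p^*=\mathrm{clip}(\frac12+\delta\sum_iV_i)$ for a parameter $\delta>0$. Let $x^i$ be $x$ with the signs of block $i$ flipped, and put $\nabla_ip(x)=(p(x)-p(x^i))/(2\delta)$. The reading $G_i=\mathrm{clip}_\pm(\nabla_ip)$ takes two queries.

An *$(r,\Lambda)$-test for block $i$* receives $x\sim\mu_i$ and takes at most $r$ readings $G_j(x')$ at randomly and non-adaptively chosen pairs $(j,x')$. It outputs a value $\varphi\in[-1,1]$ that is $\Lambda$-Lipschitz in the readings, in the maximum norm. We allow two forms. Either $\varphi=G_i(x)$, or $\varphi$ is one sign of block $i$ times a quantity computed without using the signs of that block. The predictor *passes with tolerance $\xi$* if
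$$|\mathbb E[\varphi\cdot(V_i-G_i)]|\le\xi. \tag{B.3}$$
All tests below use exact dyadic arithmetic.

**Proof of Lemma 5.2.** We turn tests into auditors by Lemma B.1.

- Case (i) uses the tests of Lemma B.2 in the superposed layout. They need at most $|\mathbb F|^2\le64h^2J^4$ queries.
- Case (ii) uses the tests of Lemma B.3 in the superposed layout, where $\xi^6/\Lambda=\Omega(w^{-31})$.
- Case (iii) uses the tests of Lemma B.3 in the disjoint layout, where $\xi/\Lambda=\Omega(w^{-6})$.

For small enough $c_1$, the condition on $k$ in Lemma B.1 holds in each case. An OI predictor of size $S$ then yields a solver of size $S\cdot\mathrm{poly}(H)$.

We finish with the standard reduction to clique (Chen et al., 2006). Given a graph on $m$ vertices, identify its 3-colorings with $\mathbb Z_h^k$, so that each segment colors one of $J$ groups of vertices. Set a variable $z_{jj'}[\cdot,\cdot]$ to zero if its two partial colorings together contain a monochromatic edge. Choose the other variables, and $\alpha$, uniformly at random.

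If the graph is not 3-colorable, then $F_k(z,\alpha)=1$. Otherwise $P_k$ is a nonzero polynomial in the free variables, because distinct colorings give distinct monomials. Its degree is at most $|\mathbb F|/8$, so by the Schwartz–Zippel lemma its value is nonzero with probability at least $7/8$. Hence $F_k(z,\alpha)=-1$ with probability at least $7/16$.

Averaging $O(1)$ runs of the solver determines $F_k$ with probability $0.99$. Repeating the experiment $O(m^2)$ times and fixing the coins gives the required circuit. ∎

**Lemma B.1 (From tests to auditors).** *Let $\xi\in(0,1)$, $r,\Lambda\ge1$ and $1\le L\le1/\epsilon$. Any family of $(r,\Lambda)$-tests can be turned into auditors of polynomially related size, such that every predictor that is $\epsilon$-OI against them passes all the tests with tolerance $\xi$. This holds in either of the following settings.*

1. *The layout is disjoint and $k\le\xi/(8\Lambda\epsilon)$. The auditors are $1$-Lipschitz and make at most $r$ queries.*
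2. *The layout is superposed, with a suitable $\delta$, and $k\le2^{-21}\xi^6L/(\Lambda\epsilon)$. The auditors are $L$-Lipschitz and make at most $2r$ queries.*

*Proof.* (1) Let $\lambda$ be the largest power of two that is at most $1/(2\Lambda)$. The auditor outputs $\lambda\varphi$ on examples with index $i$, and $0$ elsewhere. It is $1$-Lipschitz, and its advantage is $\lambda/(2k)$ times the left side of (B.3). That side is therefore at most $8\Lambda k\epsilon\le\xi$.

(2) Put $\nu=\xi^2/9$, and choose a power of two $\delta$ with $\nu/128<k\delta^2\le\nu/32$. In particular $\delta\le1/4$. Let $\lambda$ be the largest power of two that is at most $\min\{1,L\delta/\Lambda\}$. Readings are $(1/\delta)$-Lipschitz in $p$, so the auditor $\lambda\varphi$ is $L$-Lipschitz.

The mean of $\varphi$ over its coins is odd under $x\mapsto x^i$. Hence
$$\mathbb E[\varphi\,(p^*-p)]=\delta\,\mathbb E[\varphi\,(\nabla_ip^*-\nabla_ip)].$$
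The bound on $k$, together with $L\epsilon\le1$, gives $(\epsilon/\delta)^2\le\Lambda\epsilon/(L\delta^2)\le(\xi^2/36)^2$. Thus OI implies
$$|\mathbb E[\varphi\,(\nabla_ip^*-\nabla_ip)]|\le\frac\epsilon{\lambda\delta}\le2\max\Big\{\frac\epsilon\delta,\frac{\Lambda\epsilon}{L\delta^2}\Big\}\le\frac\nu2 .$$

The value $\nabla_ip^*$ always lies between $0$ and $V_i$. It equals $V_i$ when $|\delta\sum_{j\ne i}V_j|\le1/4$. The $V_j$ are independent and centered, so Chebyshev's inequality gives $\mathbb E|\nabla_ip^*-V_i|\le16k\delta^2\le\nu/2$. Therefore
$$|\mathbb E[\varphi\,(V_i-\nabla_ip)]|\le\nu. \tag{B.4}$$

To control clipping, let $e=\nabla_ip-G_i$. For each $i$, add the two-query auditor $\lambda\,\mathrm{clip}_\pm(e)$. It is odd and $L$-Lipschitz, so (B.4) also holds with $\varphi=\mathrm{clip}_\pm(e)$. Whenever $e\ne0$, we have $G_i=\mathrm{sign}(e)$. Consequently
$$\mathrm{clip}_\pm(e)\,(\nabla_ip-V_i)\ge\mathrm{clip}_\pm(e)\,e=\min\{e^2,|e|\}.$$
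It follows that $\mathbb E|e|\le\sqrt\nu+\nu$. Combined with (B.4), this bounds the left side of (B.3) by $3\sqrt\nu=\xi$. ∎

**Lemma B.2 (Tests with many readings).** *In either layout, there are signals $V_i$ and $(|\mathbb F|^2/2,\,32)$-tests of size $\mathrm{poly}(H)$ with the following property. Any predictor of size $S$ that passes them with tolerance $1/128$ yields a solver of size $S\cdot\mathrm{poly}(H)$.*

*Proof.* Block $i$ has data $y\in Y$ and one sign $\sigma$, and $V_i=\sigma F_{i-1}(y)$. Put $e_i=\mathbb E|V_i-G_i|$.

*A Lipschitz decoder.* For a polynomial $Q$ of degree at most $D$, define the codeword $W_Q(t,\beta)=\chi(\beta Q(t))$ on $\mathcal T\times\mathbb F$. Let $\mathrm{dist}$ denote mean absolute difference. Distinct polynomials agree on at most a quarter of $\mathcal T$, so distinct codewords are at distance at least $3/4$. For $W\in[-1,1]^{\mathcal T\times\mathbb F}$, define
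$$\mathrm{Dec}_\alpha(W)=\sum_Q\chi\Big(\alpha\sum_vQ(t_v)\Big)\max\{0,\;1-16\,\mathrm{dist}(W,W_Q)\}.$$
At most one term is nonzero at any $W$. Hence $\mathrm{Dec}_\alpha$ takes values in $[-1,1]$ and is $32$-Lipschitz in $\mathrm{dist}$, and so also in the maximum norm.

The decoder is efficient. If $\mathrm{dist}(W,W_Q)<1/16$, then $\mathrm{sign}(W)$ differs from $W_Q$ in less than a $1/16$ fraction of positions. For more than three quarters of the $t\in\mathcal T$, the error fraction in row $t$ is then below $1/4$, and exhaustive search over $\mathbb F$ recovers $Q(t)$. The algorithm of Welch and Berlekamp (1986) corrects any number of errors below $(|\mathcal T|-D)/2$ in polynomial time, so it finds $Q$. We evaluate the term of the candidate it returns, and output $0$ if there is none.

*The tests.* Let $B_0=F_0$. For $i\ge1$, define $B_i(y)$ by drawing $\tilde z$ uniformly and forming the curve $\Gamma$. For each $(t,\beta)\in\mathcal T\times\mathbb F$, draw $x'\sim\mu_i$ conditioned on block $i$ having data $(\Gamma(t),\beta)$. Set $W(t,\beta)=\sigma'G_i(x')$, where $\sigma'$ is the sign of that block, and output $\mathrm{Dec}_\alpha(W)$. The test for block $i$ is $\varphi=\sigma B_{i-1}(y)$.

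*Induction.* We show that $F_i(y)\,\mathbb EB_i(y)\ge1/2$ for all $y$. This is clear for $i=0$, so assume it for $i-1$. Since $V_i\in\{\pm1\}$ and $|G_i|\le1$, we have $V_i-G_i=V_i\,|V_i-G_i|$. The test for block $i$ therefore gives $e_i/2\le1/128$.

Each $\Gamma(t)$ is uniform, so $\mathbb E\,\mathrm{dist}(W,W_{Q^*})=e_i$ for every $y$. By (B.1), $\mathrm{Dec}_\alpha(W_{Q^*})=F_i(y)$. Hence $F_i(y)\,\mathbb EB_i(y)\ge1-32e_i\ge1/2$. Thus $B_k$ is a solver. ∎

A test with one reading cannot decode. In the next lemma the tests force the predictor to split approximately into a sum of $w$ terms, and this structure provides the error correction.

**Lemma B.3 (Tests with one reading).** *In either layout, there are signals $V_i$ and $(1,2w)$-tests of size $\mathrm{poly}(H)$ with the following property. Any predictor of size $S$ that passes them with tolerance $\xi=2^{-23}w^{-5}$ yields a solver of size $S\cdot\mathrm{poly}(H)$.*

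*Proof.* Block $i$ has data $(y,\tilde y)\in Y^2$ and signs $\sigma_1,\dots,\sigma_w$. Writing $A_l=A_{i,l}(y,\tilde y)$, we set
$$V_i=\frac1w\sum_l\sigma_lF_{i-1}(A_l).$$

For each integer $j$, let $\psi$ equal $(-1)^j$ within distance $1/2$ of $w-2j$, and let $\psi$ be linear between these intervals. It is $2$-Lipschitz. Let $B_0=F_0$. For $i\ge1$, define $B_i(y)$ by drawing $x\sim\mu_i$ conditioned on the first data component of block $i$ being $y$, and outputting
$$B_i(y)=\psi(wG_i(x))\prod_l\sigma_l .$$
If $j$ of the summands $\sigma_lF_{i-1}(A_l)$ are negative, then $wV_i=w-2j$ and their product is $(-1)^j$. By (B.2),
$$B_i(y)=F_i(y)\quad\text{whenever}\quad|G_i-V_i|\le1/(2w). \tag{B.5}$$
Let $\bar B_i(y)=\mathbb EB_i(y)$, and let $\beta_i=\|\bar B_i-F_i\|_2$ under the uniform distribution on $Y$.

The tests for block $i$ are:

- (T1) $G_i(x)$.
- (T2) $\sigma_l\sigma_l'G_i(x')$ for each $l$. Here $x'\sim\mu_i$ is drawn afresh, conditioned on having the same $A_l$ as $x$, and $\sigma_l'$ is its corresponding sign.
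- (T3) $\sigma_lB_{i-1}(A_l)$ for each $l$.

The data of $x'$ in (T2) are sampled by drawing $y'$ uniformly and solving for $\tilde y'$. We prove by induction that $\beta_i\le1/(64w)$, starting from $\beta_0=0$. Fix $i\ge1$, and write $V,G$ for $V_i,G_i$.

*Step 1: the reading is nearly additive.* Let $\Pi_l$ be the orthogonal projection in $L^2(\mu_i)$ onto the functions of the form $\sigma_lg(A_l)$. Explicitly, $\Pi_lG=\sigma_l\,\mathbb E[\sigma_lG\mid A_l]$, which is the mean of (T2) over its coins. These $w$ subspaces are mutually orthogonal, and their sum contains $V$. With $\bar G=\sum_l\Pi_lG$, tests (T1) and (T2) give
$$\|G-\bar G\|_2^2=\langle\bar G-G,\;V-G\rangle\le(w+1)\xi\le2w\xi. \tag{B.6}$$

*Step 2: each term is accurate.* Let $E_l=\Pi_l(V-G)$. Then
$$\begin{aligned}\|E_l\|_2^2&=\tfrac1w\langle\sigma_lF_{i-1}(A_l),\,V-G\rangle-\langle\Pi_lG,\,V-G\rangle\\&\le2\xi+\tfrac1w\langle\sigma_l(F_{i-1}-\bar B_{i-1})(A_l),\,E_l\rangle\\&\le2\xi+\tfrac1w\beta_{i-1}\|E_l\|_2 .\end{aligned}$$
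The first inequality uses (T2) and (T3), and the second is Cauchy–Schwarz. Hence $\|E_l\|_2^2\le4\xi+\beta_{i-1}^2/w^2$.

Conditionally on any value of $y$, each $A_l$ is still uniform, and the signs are still independent of the data and of each other. So for **every** $y$,
$$\mathbb E[(V-\bar G)^2\mid y]=\sum_l\|E_l\|_2^2\le4w\xi+\beta_{i-1}^2/w. \tag{B.7}$$

*Step 3: errors contract.* Let $\zeta(y)=\Pr[\,|G-\bar G|>1/(4w)\mid y\,]$. By (B.6), $\|\zeta\|_2^2\le\mathbb E\zeta\le32w^3\xi$. By (B.5), (B.7) and Markov's inequality,
$$|\bar B_i(y)-F_i(y)|\le32w^2\big(4w\xi+\beta_{i-1}^2/w\big)+2\zeta(y).$$
Taking norms gives
$$\beta_i\le32w\beta_{i-1}^2+128w^3\xi+2\sqrt{32w^3\xi}\le\frac1{128w}+\frac1{256w}+\frac1{256w}=\frac1{64w}.$$
This completes the induction.

Finally, draw $\tilde y$ uniformly and set $R(y)=\prod_lB_{k-1}(A_{k,l}(y,\tilde y))$. Since $|B_{k-1}|\le1$ and $F_{k-1}\in\{\pm1\}$, each factor has expected absolute error $\|\bar B_{k-1}-F_{k-1}\|_1\le\beta_{k-1}$. By (B.2), $\mathbb E|R(y)-F_k(y)|\le w\beta_{k-1}\le1/64$ for every $y$. Thus $R$ is a solver. ∎
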